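# Logarithmic Regret for Temporal Logic Specifications: Safety, Deadlines, and the Minimum Transition Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning for linear temporal logic (LTL), a policy is graded on infinite runs but observed only until a deadline. The known $\tilde O(\sqrt K)$ regret bound for $K$ episodes uses both growing deadlines and a lower bound $p_{\min}$ on the nonzero transition probabilities. We determine what each of these resources is worth. With neither, $O(\log K)$ expected regret is achievable on every finite Markov decision process (MDP) if and only if the specification is a safety formula. With either one, it is achievable for all of LTL, however slowly the deadlines grow. For every non-safety formula and every sufficiently long deadline $H$, the optimal worst-case coefficient of $\log K$ has order $|S||A|\big(1/\Delta+\tau/(Hp_{\min})\big)$, where $\Delta$ is the policy gap and $\tau$ is a recurrence time. The upper and lower bounds match up to a factor that depends only on the formula.

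## 1. Introduction

We study an agent that must satisfy an LTL specification in an MDP whose transition probabilities it does not know. Majumdar, Salamati and Soudjani (2025) proposed to measure such an agent by its regret in satisfaction probability, and gave an algorithm with regret $\tilde O(\sqrt K)$. Their model has an unusual feature. The policy of episode $k$ is charged for its entire infinite future, although it runs only until a *deadline* $H_k$. Their algorithm lets the deadlines grow, with a bound of order $|S|\,p_{\min}^{-|S|}\log k$, and it also takes $p_{\min}$ as an input.

This raises a question that does not occur when the observed episode is the thing being graded. *Which specifications need long deadlines or a known $p_{\min}$, and can one resource replace the other?*

In this paper, we answer it at the scale of instance-dependent regret. Write $H=\sup_kH_k$, and let $p_{\min}=0$ mean that no lower bound is known. The upper bounds assume that $H$ is at least the number of states in the product of the MDP with an automaton for the formula.

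1. **With neither resource, the boundary is safety.** If $H<\infty$ and $p_{\min}=0$, logarithmic expected regret on all MDPs is possible exactly for safety formulas (Cor. 6.3). Every other formula forces $\omega(\log K)$ on some MDP, while $O(g(K)\log K)$ is achievable for any $g\uparrow\infty$.
2. **Either resource suffices.** If $H=\infty$ or $p_{\min}>0$, every LTL formula admits logarithmic expected regret (Thm. 5.1).
3. **The two enter through their product.** For non-safety formulas, the worst-case coefficient of $\log K$ has order $|S||A|\big(1/\Delta+\tau/(Hp_{\min})\big)$ once $H\gtrsim\tau\log(4/\Delta)$ (Thms. 5.1 and 6.1). For safety formulas the second term is absent.
4. **They are not interchangeable for finite regret.** Finite total regret with high probability is achievable if the formula is a safety formula or $p_{\min}>0$. Otherwise it is impossible, whatever the deadlines (Thms. 4.1 and 6.2).

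All four statements come from one object, which we call a *trap*. This is a recurrent class in which the specification fails, although no finite prefix has refuted it. An unseen exit of any positive probability could turn a trap into a sure success. Excluding exits of probability $p$ takes about $p^{-1}\log K$ samples, and an episode spent in a trap supplies about $H/\tau$ samples for at most one unit of regret. Safety formulas are exactly those that never produce traps.

## 2. Related Work

Three lines of research bear on our results.

**Learning LTL Specifications With Guarantees:** Without side information, LTL is not PAC-learnable (Alur et al., 2022). Yang et al. (2022) show that the PAC-learnable formulas are the *finitary* ones, for which both the formula and its negation are safety formulas. We borrow their device of embedding lasso-shaped words into an MDP, but the boundary for regret turns out to be different. PAC guarantees are possible given $p_{\min}$ (Ashok et al., 2019) or a recurrence time similar to our $\tau$ (Perez et al., 2024).

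Le et al. (2024) and Palasamudram et al. (2026) obtain convergence to optimality without such inputs. The latter use a decreasing guess for $p_{\min}$, as we do, but do not charge for exploration. The closest work is that of Majumdar et al. (2025), whose regret criterion we adopt. Their bound does not depend on a gap. Ours do, and in return grow only logarithmically and need no separate graph identification. We know of no earlier logarithmic upper bound or matching lower bound for this criterion.

**Logarithmic Regret in MDPs:** Logarithmic bounds are known for communicating MDPs (Jaksch et al., 2010), where the optimal constant has been identified (Boone & Maillard, 2025; Boone, 2025). They are also known for finite-horizon MDPs (Simchowitz & Jamieson, 2019). In both settings the learner observes the steps on which it is graded. Our algorithms use established tools: Kullback–Leibler confidence sets (Filippi et al., 2010), optimal design (Kiefer & Wolfowitz, 1960), and a warm-up followed by planned exploration with an optimistic fallback (Lattimore & Szepesvári, 2017).

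**Barriers to Logarithmic Regret:** Fruit et al. (2018) show that unseen transitions obstruct logarithmic regret in weakly communicating MDPs, and their algorithm discards such transitions below a shrinking threshold. Super-logarithmic lower bounds also hold for bandits with unknown range (Hadiji & Stoltz, 2023) and for rarely switching algorithms in Markovian bandits (Hira et al., 2026). Our contribution is to identify the specifications for which such a barrier exists, to show that unbounded deadlines remove it, and to quantify the intermediate cases.

## 3. Preliminaries

**Notation:** Logarithms are natural, $\mathrm{KL}$ is the Kullback–Leibler divergence, and $0\cdot\infty=0/0=0$. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the problem instance. Those in $\Theta_\varphi(\cdot)$ depend only on $\varphi$.

**MDPs:** The learner knows the finite sets $S$ and $A$, the initial state $s_{\mathsf{init}}$, and the labeling $L:S\to2^{AP}$. Put $Z=S\times A$. The unknown kernel $T$ assigns a distribution $T(z)$ on $S$ to each pair $z\in Z$. Its smallest nonzero entry is $p_T$. Let $\mathcal T_p=\{T:p_T\ge p\}$. The learner is told that $T\in\mathcal T_{p_{\min}}$ for some $p_{\min}\in[0,1]$.

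**Linear Temporal Logic:** A formula $\varphi$ is a *safety formula* if every word violating it has a finite prefix all of whose extensions violate it. Thus $\Box\neg\mathsf{Avoid}$ is a safety formula, and $\neg\mathsf{Avoid}\ \mathsf U\ \mathsf{Goal}$ is not.

Fix a complete deterministic Rabin automaton for $\varphi$ with state set $Q$ (Baier & Katoen, 2008). An automaton state is *live* if some word is accepted from it, and *dead* otherwise. Successors of dead states are dead. The product MDP has $n=|S||Q|$ states, and its second component is the automaton state after reading the labels so far, including the current one.

**Policies and Gaps:** Let $v^\pi_F$ be the probability that policy $\pi$ satisfies $\varphi$ under kernel $F$, and let $v_F^*=\sup_\pi v_F^\pi$. The finite set $\Pi$ of deterministic positional policies of the product contains an optimal policy for every kernel (Chatterjee et al., 2005). Put $\Delta_\pi=v_T^*-v_T^\pi$. The *gap* $\Delta$ is the smallest positive $\Delta_\pi$ over $\Pi$, or $1$ if there is none.

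**Recurrence and Traps:** Each $\pi\in\Pi$ induces a Markov chain $X_0,X_1,\dots$ on the product under $T$, which we restrict to its reachable states. Almost every run in a recurrent class visits all its states infinitely often, so the class is either *accepting* or *rejecting*. A *trap* is a rejecting class whose automaton states are live. Any other rejecting class has only dead automaton states.

The *recurrence time* $\tau\ge1$ is the least number that bounds, for all $\pi\in\Pi$:

- the expected time to enter a recurrent class from any state, and
- all expected first-passage and return times within a recurrent class.

Set $\ell=\lceil2\tau\rceil\lceil\log_2(4/\Delta)\rceil\ge4\tau$. Markov's inequality, applied on successive intervals of length $\lceil 2\tau\rceil$, gives
$$\mathbb P(X_\ell\text{ is transient})\le\Delta/4.\tag{1}$$

Let $\nu^h_\pi(z)$ be the expected number of uses of $z$ in the first $h$ transitions. If $\pi$ can use $z$ at all, then it does so within $n$ transitions with probability at least $\rho:=p_T^{\,n}$, by following a shortest path.

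**Regret Analysis:** We are given positive integer deadlines $H_1\le H_2\le\cdots$ with supremum $H\le\infty$. In episode $k$ the learner chooses a policy $\pi_k$, possibly randomized and history-dependent. It then observes at most $H_k$ transitions of one run from $s_{\mathsf{init}}$. The regret is
$$R(K)=\sum_{k=1}^K\big(v_T^*-v_T^{\pi_k}\big).$$
A learner is *consistent* if $\mathbb E R(K)=o(K^a)$ for all $a>0$ and all $T\in\mathcal T_{p_{\min}}$.

## 4. Learning With a Fixed Deadline

We begin with a fixed confidence level and episodes of constant length.

> **Problem 1 (Finite Regret).** For a given $\delta\in(0,1)$, find a learner that, with probability at least $1-\delta$, plays a suboptimal policy only finitely often.

### 4.1. Methodology

**Confidence sets:** Let $N(z)$ count the samples of $z$ before the current episode, and let $\hat T(z)$ be their empirical distribution. Define the decreasing function
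$$r(N)=\frac{\log(|Z|/\delta)+(|S|+2)\log(N+1)}{N},\qquad r(0)=\infty,$$
and, for a parameter $p\in[0,1]$, the set
$$\mathcal C=\big\{F\in\mathcal T_p:\ \mathrm{KL}(\hat T(z)\,\|\,F(z))\le r(N(z))\text{ whenever }N(z)>0\big\}.\tag{2}$$

**Choosing the policy:** The learner is optimistic about the infinite-horizon satisfaction probability, regardless of how short the episode is.

> **Algorithm 1: $\mathrm{Opt}(\delta,p,h)$.** In every episode:
> 1. Form $\mathcal C$ from Eq. (2).
> 2. Choose $\pi\in\Pi$ maximizing $\sup_{F\in\mathcal C}v_F^\pi$, or any $\pi\in\Pi$ if $\mathcal C$ is empty.
> 3. Run $\pi$ for $h$ transitions and record them.

**Theorem 4.1.** *Let $h\ge n$ and $T\in\mathcal T_p$. Suppose that $\varphi$ is a safety formula or that $p>0$. Then Alg. 1 solves Problem 1. Moreover, there is an event $\mathcal E$ of probability at least $1-\delta$ with $\mathbb E[\mathbf 1_{\mathcal E}\sup_KR(K)]=O(1+\log(1/\delta))$.*

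### 4.2. Proof Sketch for Thm. 4.1

Full proofs of all statements are in App. A. Call an episode *valid* if $T\in\mathcal C$ at its start.

**Lemma 4.2.** *If $T\in\mathcal T_p$, then under any sampling rule all episodes are valid with probability at least $1-\delta$.*

The safety assumption is used only through the next lemma.

**Lemma 4.3.** *If $\varphi$ is a safety formula, there are no traps.*

Call $z$ *unresolved* if $r(N(z))\ge p$. For $\pi\in\Pi$, define
$$I_\pi=\sum_z\nu_\pi^\ell(z)\,r(N(z)),\qquad b_\pi=\mathbb P(X_\ell\text{ lies in a trap that uses an unresolved pair}).$$

**Lemma 4.4.** *In a valid episode, the chosen policy satisfies $\Delta_\pi\le4\sqrt{I_\pi}+\Delta/4+b_\pi$.*

A valid episode with $\Delta_\pi>0$ is *noisy* if $I_\pi>\Delta_\pi^2/256$, and *lured* otherwise. By Lem. 4.4, a lured episode has
$$\Delta_\pi\le2b_\pi.\tag{3}$$

To count both kinds, let $\kappa(x)$ be the number of integers $N\ge0$ with $r(N)\ge x$. Put $c=|S|+2$. For $x\in(0,1]$, concavity of the logarithm gives $c\log(N+1)\le Nx/2+c\log(2c/x)$, so
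$$\kappa(x)\le1+\frac2x\Big(\log\frac{|Z|}{\delta}+c\log\frac{2c}{x}\Big).\tag{4}$$

**Lemma 4.5.** *Let $h\ge n$, and start Alg. 1 from any initial data.*

*(a) The expected number of noisy episodes is at most $|Z|\,\kappa\big(\Delta^2/(256\ell)\big)/\rho$.*

*(b) There are no lured episodes if $\varphi$ is a safety formula. For any $\varphi$ and $p>0$, their expected number is at most $|Z|\kappa(p)/\rho$.*

*(c) If $p>0$ and $h\ge2\ell$, the expected regret of lured episodes is at most $4|Z|+32|Z|\tau\kappa(p)/h$.*

Parts (a) and (b) give Thm. 4.1. Part (c) shows how a longer deadline compensates for a smaller $p$.

## 5. Logarithmic Regret for LTL

We now treat expected regret, for all formulas and without assuming $p_{\min}>0$.

> **Problem 2 (Logarithmic Regret).** Given $\varphi$, the deadlines and $p_{\min}$, decide whether some learner has $\mathbb ER(K)=O(\log K)$ for every $T\in\mathcal T_{p_{\min}}$, and find the best coefficient.

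The answer depends on the quantity
$$\theta=\begin{cases}0&\text{if $\varphi$ is a safety formula or }H=\infty,\\ 1/(Hp_{\min})\in(0,\infty]&\text{otherwise.}\end{cases}$$

Alg. 2 restarts Alg. 1 in epochs, with a decreasing guess for the smallest transition probability. Two preliminary phases make noisy episodes unlikely, which removes $\rho$ and $\ell$ from the leading term.

> **Algorithm 2.** Fix a nondecreasing $g\ge1$ with $g(k)\to\infty$. If $H=\infty$, take $g(k)=\sqrt{H_k}$.
>
> Epoch $j=1,2,\dots$ starts at episode $k_j$, discards earlier data, and ends after $\lceil e^\lambda\rceil$ episodes, where $\lambda=2^j$. Its episodes have length $h_j=\min(H_{k_j},j)$. Put $p_j=\max\{p_{\min},\,1/g(k_j),\,1/\sqrt j\}$.
>
> 1. **Estimate.** Play uniformly random actions for $\lceil\sqrt\lambda\rceil$ episodes. Let $\bar T$ be the empirical kernel, arbitrary on unsampled pairs. Compute the gaps $\bar\Delta_\pi$ and the $h_j$-step expected counts $\bar\nu_\pi$ under $\bar T$.
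> 2. **Sample by design.** For $i=0,\dots,\lfloor\log_2j\rfloor$, let $\Pi_i=\{\pi\in\Pi:2^{-i-1}<\bar\Delta_\pi\le2^{-i}\}$. If $\Pi_i\ne\emptyset$, choose a distribution $\mu_i$ on $\Pi_i$ such that $u_i=\sum_\pi\mu_i(\pi)\bar\nu_\pi$ satisfies
> $$\sum_z\bar\nu_\pi(z)/u_i(z)\le|Z|\quad\text{for all }\pi\in\Pi_i.\tag{5}$$
> Play each $\pi\in\Pi_i$ for $\lceil2^{16}4^i|Z|\lambda\,\mu_i(\pi)\rceil$ episodes.
> 3. **Play optimistically.** Run $\mathrm{Opt}(e^{-\lambda},p_j,h_j)$, initialized with the samples of phase 2.

**Theorem 5.1.** *Let $H\ge n$. For every $T\in\mathcal T_{p_{\min}}$, Alg. 2 has the following guarantees.*

*(a) If $\theta<\infty$, then $\mathbb ER(K)=O(\log K)$. If also $H\ge2\ell$, then*
$$\limsup_{K\to\infty}\frac{\mathbb ER(K)}{\log K}\le2^{21}\,|S||A|\Big(\frac1\Delta+\tau\theta\Big).$$

*(b) If $\theta=\infty$, then $\mathbb ER(K)=O(g(K)\log K)$.*

**Remark 5.2.** The algorithm is not given $\Delta$ or $\tau$. With any unbounded deadlines, the coefficient is $|S||A|/\Delta$ up to a universal constant, with no further dependence on the automaton, on $\tau$, or on $p_T$.

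The proof combines Lem. 4.5 with the following description of the first two phases.

**Lemma 5.3.** *Distributions satisfying Eq. (5) exist. If $H\ge n$, then as $j\to\infty$ the expected regret of phases 1 and 2 is at most $2^{19}|Z|\lambda/\Delta+o(\lambda)$. If also $H\ge\ell$, then with probability $1-o(1)$, phase 2 ends with $I_\pi\le\Delta_\pi^2/256$ for every suboptimal $\pi\in\Pi$.*

## 6. Lower Bounds for Non-Safety Formulas

Both terms of Thm. 5.1 are necessary for each individual non-safety formula.

**Theorem 6.1.** *For every non-safety formula $\varphi$ there is $c_\varphi>0$ with the following property. Take integers $1\le d\le m\le2^d$, an action set with $|A|\ge2$, and $\Delta\in(0,1/4]$. Then there is an MDP with $T\in\mathcal T_{1/4}$, gap $\Delta$, $|S|=\Theta_\varphi(m)$ and $\tau=\Theta_\varphi(2^d)$ on which, for all deadlines and all $p_{\min}\in[0,1/4]$, every consistent learner satisfies*
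$$\liminf_{K\to\infty}\frac{\mathbb ER(K)}{\log K}\ge c_\varphi\,|S||A|\Big(\frac1\Delta+\tau\theta\Big).$$

The true kernel here has no small probabilities. The learner pays for transitions that do not exist but that it cannot exclude. For the same reason it can never stop exploring.

**Theorem 6.2.** *Take an MDP from Thm. 6.1, and allow the learner to choose arbitrary finite deadlines adaptively. Suppose that under every kernel, $R(K)/K\to0$ with probability at least $1-\delta$. Then under $T$ we have $\mathbb P(\sup_KR(K)<\infty)\le\delta$.*

**Corollary 6.3.** *For an LTL formula $\varphi$, the following are equivalent.*

1. *$\varphi$ is a safety formula.*
2. *For every $(S,A,s_{\mathsf{init}},L)$, some learner with bounded deadlines has $\mathbb ER(K)=O(\log K)$ under every kernel.*
3. *For every $(S,A,s_{\mathsf{init}},L)$, some learner with finite deadlines has finite total regret with probability at least $2/3$ under every kernel.*

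Indeed, Thms. 5.1 and 4.1 show that (1) implies (2) and (3). Thms. 6.1 and 6.2 give the converses.

**Remark 6.4.** Majumdar et al. (2025) use deterministic policies and allow the run to restart within an episode. Our algorithms need no restarts. In their protocol, the entry probability $e_k$ of App. A.7 is $0$ or $1$, so Eq. (8) still holds. Hence the $\tau\theta$ term of Thm. 6.1, Thm. 6.2 and Cor. 6.3 remain valid there.

## 7. Discussion and Conclusions

Safety formulas can be learned with logarithmic regret from episodes of constant length and no prior knowledge. All other formulas need a known $p_{\min}$ or unbounded deadlines, and the cost of having little of either is proportional to $1/(Hp_{\min})$. The proofs use only the Rabin automaton, so they cover all $\omega$-regular specifications.

Our results are statistical. The algorithms optimize over all of $\Pi$, and the lower-order terms in Thm. 5.1 depend on $T$ and can be very large. A polynomial-time algorithm with the same coefficient, and the sharp coefficient for deadlines below $\max(n,2\ell)$, remain open.

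## A. Proofs

We realize the successive outcomes of each pair $z$ as an i.i.d. sequence with law $T(z)$, independently across pairs.

### A.1. Proof of Lem. 4.2

By the method of types (Cover & Thomas, 2006, Thm. 11.2.1), the empirical law $\hat T_N(z)$ of the first $N$ outcomes satisfies
$$\mathbb P\big(\mathrm{KL}(\hat T_N(z)\|T(z))>x\big)\le(N+1)^{|S|}e^{-Nx}.$$
At $x=r(N)$ the right side equals $\delta/(|Z|(N+1)^2)$. Sum over $z$ and $N\ge1$. ∎

### A.2. Proof of Lem. 4.3

Given a rejecting class, some run from the initial state enters it, stays there, and violates $\varphi$. By safety, the automaton is dead after a finite prefix of this run. So the class contains a dead automaton state and is not a trap. ∎

### A.3. Proof of Lem. 4.4

Assume $I_\pi<\infty$, since otherwise there is nothing to prove. Fix $F\in\mathcal C$.

**Comparing the first $\ell$ steps.** We prove a form of the subadditivity of squared Hellinger distance (cf. Foster et al., 2024). Let $D(z)=\|\sqrt{T(z)}-\sqrt{F(z)}\|_2^2$. This squared distance is at most the KL divergence, so the triangle inequality through $\hat T(z)$ gives $D(z)\le4r(N(z))$.

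Under $T$, let $Y_t$ be the square root of the likelihood ratio of $F$ to $T$ on the first $t$ transitions. If the next pair is $z$, then $Y_{t+1}=Y_t(1+\xi)$, where $\xi=\sqrt{F(s'|z)/T(s'|z)}-1$ and $s'\sim T(z)$. Hence $\mathbb E\xi=-D(z)/2$ and $\mathbb E\xi^2\le D(z)$.

Let $f(y)=\max(1-y,0)^2$. For $0\le y\le1$,
$$\mathbb Ef(y(1+\xi))\le\mathbb E(1-y-y\xi)^2\le f(y)+y(1-y)D(z)+y^2D(z)\le f(y)+D(z).$$
For $y>1$ the same bound follows from $f(y(1+\xi))\le f(1+\xi)\le\xi^2$. Since $Y_0=1$, summing over steps gives $\mathbb Ef(Y_\ell)\le\sum_z\nu_\pi^\ell(z)D(z)\le4I_\pi$. The total variation distance between the two $\ell$-step path laws is therefore
$$\mathbb E\max(1-Y_\ell^2,0)\le2\sqrt{\mathbb Ef(Y_\ell)}\le4\sqrt{I_\pi}.$$

**Comparing the futures.** Let $W_F(x)\in[0,1]$ be the acceptance probability from product state $x$ under $\pi$ and $F$. The preceding bound gives
$$v_F^\pi-v_T^\pi\le4\sqrt{I_\pi}+\mathbb E_T\big[W_F(X_\ell)-W_T(X_\ell)\big].$$
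The integrand is nonpositive on accepting classes, where $W_T=1$, and on dead states, where $W_F=0$.

Now let $z$ be resolved. Finiteness of the divergence implies $\operatorname{supp}\hat T(z)\subseteq\operatorname{supp}F(z)$. If $F(z)$ puts mass $a$ outside $\operatorname{supp}\hat T(z)$, Jensen's inequality gives
$$a\le-\log(1-a)\le\mathrm{KL}(\hat T(z)\|F(z))<p.$$
As $F\in\mathcal T_p$, this forces $a=0$. The same reasoning applies to $T\in\mathcal C$, so $F(z)$ and $T(z)$ have equal supports. A trap that uses only resolved pairs is thus also a rejecting recurrent class under $F$, and $W_F=0$ on it.

By Eq. (1), the remaining cases have probability at most $\Delta/4+b_\pi$. Finally, $\sup_{F\in\mathcal C}v_F^\pi\ge v_T^*$ by validity and the choice of $\pi$. ∎

### A.4. Proofs of Lem. 4.5 and Thm. 4.1

The type of an episode is determined at its start. For each $z$ and each integer $t\ge1$, at most $\lceil\kappa(x)/t\rceil$ episodes start with $r(N(z))\ge x$ and sample $z$ at least $t$ times.

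(a) Since $\sum_z\nu_\pi^\ell(z)=\ell$, a noisy episode has a pair with $\nu_\pi^\ell(z)>0$ and $r(N(z))\ge x:=\Delta^2/(256\ell)$. This pair is sampled with conditional probability at least $\rho$. At most $|Z|\kappa(x)$ episodes sample such a pair, and taking expectations proves the claim.

(b) By Eq. (3), a lured episode has $b_\pi>0$. For safety formulas this contradicts Lem. 4.3. In general it implies that $\pi$ can use an unresolved pair, and the argument of (a) applies with $x=p$.

(c) Put $t=\lfloor h/(4\tau)\rfloor$. As $h\ge2\ell\ge8\tau$, we have $t\ge h/(8\tau)$. Suppose $X_\ell$ lies in a trap containing a state $y$ at which $\pi$ uses an unresolved pair. The expected time for $t$ further visits to $y$ is at most $t\tau\le h/4$. With probability at least $1/2$ they take fewer than $h/2$ steps, so all $t$ outcomes are observed before the deadline.

Thus, with conditional probability at least $b_\pi/2\ge\Delta_\pi/4$, a lured episode samples an unresolved pair at least $t$ times. At most $|Z|(1+\kappa(p)/t)$ episodes do so, which proves (c). ∎

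For Thm. 4.1, let $\mathcal E$ be the event of Lem. 4.2. On $\mathcal E$, every suboptimal episode is noisy or lured. By (a), (b) and Eq. (4), the expected number of these is $O(1+\log(1/\delta))$. In particular, their number is almost surely finite. ∎

### A.5. Proof of Lem. 5.3

**Existence of the design.** We use the Kiefer–Wolfowitz argument. Let $Z_i$ be the union of the supports of $\bar\nu_\pi$ over $\pi\in\Pi_i$. Choose $\mu_i$ to maximize $\sum_{z\in Z_i}\log u_i(z)$. The maximum is attained and finite. The derivative toward the point mass at $\pi$ is nonpositive and equals $\sum_{z\in Z_i}\bar\nu_\pi(z)/u_i(z)-|Z_i|$. This gives Eq. (5).

**Phase 1.** Take $j$ large, so that $h_j\ge n$. Each pair whose state is reachable is sampled in each episode with probability at least $(p_T/|A|)^{|S|}$. By Hoeffding's inequality, it receives at least $c'\sqrt\lambda$ samples, for a constant $c'>0$, except with probability $e^{-\Omega(\sqrt\lambda)}$.

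Let $\mathcal G$ be the event that all such pairs are sampled and that their entries in $\bar T$ are within $\lambda^{-1/8}$ of those in $T$. A second use of Hoeffding's inequality, with a union bound over sample sizes, gives
$$\mathbb P(\mathcal G^c)\le|Z|e^{-\Omega(\sqrt\lambda)}+2|Z||S|\sum_{N\ge c'\sqrt\lambda}e^{-2N\lambda^{-1/4}}=O(\lambda^{-2}).$$

On $\mathcal G$ and for large $j$, the kernels $\bar T$ and $T$ have the same reachable graph. For a fixed graph, $v^\pi$ is an absorption probability, hence a smooth function of the positive entries. Therefore $|\bar\Delta_\pi-\Delta_\pi|=O(\lambda^{-1/8})=o(1/j)$. Also, probabilities of paths of length $h_j\le j$ change by factors between $(1-\lambda^{-1/8}/p_T)^j$ and $(1+\lambda^{-1/8}/p_T)^j$, both of which tend to $1$. So on $\mathcal G$, for large $j$:

- the sets $\Pi_i$ partition the suboptimal policies;
- $\bar\Delta_\pi$ and $\Delta_\pi$ agree within a factor $2$ for these policies;
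- $\bar\nu_\pi(z)$ and $\nu_\pi^{h_j}(z)$ agree within a factor $2$ for all $\pi$ and $z$.

**Cost.** Phase 1 costs $O(\sqrt\lambda)$. Phase 2 always has $O(j^2\lambda)$ episodes. It therefore fits in the epoch for large $j$, and $\mathcal G^c$ contributes $o(1)$ to its expected regret.

On $\mathcal G$, policies in $\Pi_i$ have gap at most $2^{1-i}$, and $\Pi_i\ne\emptyset$ implies $2^i\le2/\Delta$. The regret of phase 2 is then at most
$$|\Pi|+\sum_{i:\,2^i\le2/\Delta}2^{17}\,2^i|Z|\lambda\le|\Pi|+2^{19}|Z|\lambda/\Delta.$$

**Information.** Condition on an outcome of phase 1 in $\mathcal G$. The phase 2 count $N(z)$ is a sum of independent variables in $[0,j]$, so its variance is at most $j$ times its mean. For every nonempty $\Pi_i$, the mean is at least $2^{15}4^i|Z|\lambda u_i(z)$.

If some $\pi\in\Pi_i$ can use $z$, then Eq. (5) gives $|Z|u_i(z)\ge\bar\nu_\pi(z)\ge\rho/2$, so the mean is at least $\rho\lambda$. By Chebyshev's inequality, with probability $1-O(j/\lambda)$, all such $i$ and $z$ satisfy
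$$N(z)\ge2^{14}4^i|Z|\lambda u_i(z).$$
Since $N(z)=O(j^3\lambda)$ and $\delta=e^{-\lambda}$, we have $r(N(z))\le2\lambda/N(z)$ for large $j$. If $H\ge\ell$, then eventually $\nu_\pi^\ell\le\nu_\pi^{h_j}\le2\bar\nu_\pi$. For $\pi\in\Pi_i$ we obtain
$$I_\pi\le\sum_z\frac{4\lambda\,\bar\nu_\pi(z)}{2^{14}4^i|Z|\lambda\,u_i(z)}\le2^{-12}4^{-i}\le\frac{\Delta_\pi^2}{256},$$
using Eq. (5) and $\Delta_\pi\ge2^{-i-2}$. ∎

### A.6. Proof of Thm. 5.1

Finitely many epochs cost a constant, so take $j$ large. Then $h_j\ge n$ and $p_j\le p_T$. By Eq. (4), $\kappa(x)\le3\lambda/x$ for all $x\in[1/j,1]$. Lem. 5.3 bounds the regret of phases 1 and 2. In phase 3 there are three contributions.

*Invalid episodes.* By Lem. 4.2, they cost at most $e^{-\lambda}\lceil e^\lambda\rceil\le2$ in expectation.

*Noisy episodes.* By Lem. 4.5(a), they cost $O(\lambda)$ in expectation, conditionally on any outcome of phases 1 and 2. If $H\ge2\ell$, then Lem. 5.3 shows that with probability $1-o(1)$ this outcome excludes them, because $I_\pi$ never increases. In that case they cost $o(\lambda)$.

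*Lured episodes.* By Lem. 4.5(b), they cost nothing for safety formulas and $O(\lambda/p_j)$ in general. If $H\ge2\ell$, then eventually $h_j\ge2\ell$, and Lem. 4.5(c) bounds their cost by
$$4|Z|+\frac{96|Z|\tau\lambda}{h_jp_j}.$$
If $H=\infty$, then $h_jp_j\ge\sqrt{h_j}\to\infty$, so this is $o(\lambda)$. If $H<\infty$, then eventually $h_j=H$, and $1/p_j\le\min\{1/p_{\min},g(k_j)\}$.

Epoch $j$ therefore costs $O(\lambda)$ when $\theta<\infty$, and $O(g(k_j)\lambda)$ when $\theta=\infty$. When $\theta<\infty$ and $H\ge2\ell$, it costs at most
$$\big(2^{19}|Z|/\Delta+96|Z|\tau\theta+o(1)\big)\lambda.$$
If episode $K$ lies in epoch $J\ge2$, then $\log K\ge2^{J-1}$, so $\sum_{j\le J}2^j\le4\log K$. Summing over epochs proves the theorem. ∎

### A.7. Proof of Thm. 6.1

**Words.** Since $\varphi$ is not a safety formula, some rejected word has a run through live states only. Choose a state $q$ that this run visits infinitely often, and a nonempty prefix $\alpha$ leading to $q$. Choose a nonempty loop $\beta$ at $q$ that visits exactly the states seen infinitely often.

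Since $q$ is live, the same procedure applied to a word accepted from $q$ gives a nonempty word $\eta$ and an accepting loop $\zeta$ at the state reached by $\eta$. Thus
$$\alpha\beta^\omega\not\models\varphi,\qquad\alpha\beta^t\eta\zeta^\omega\models\varphi\quad\text{for all }t\ge0.$$

**The MDP.** A *block* for a word is a path of states labeled by its letters. It is traversed deterministically, and only the action at its last state matters. We use:

- a block *start* for $\alpha$, beginning at $s_{\mathsf{init}}$;
- a block *goal* for $\eta$, followed by a cycle for $\zeta$;
- blocks *sink*, $x_1,\dots,x_m$, $w_1,\dots,w_d$ and $y_1,\dots,y_m$, each for $\beta$.

The sink leads back to itself. A run satisfies $\varphi$ exactly when it reaches the goal. Fix an action $0\in A$ and define the remaining transitions as follows.

| Block | Action $0$ | Any other action |
|---|---|---|
| start | $x_1$ | $w_1$ |
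| $x_i$ | $x_{i+1}$ if $i<m$; goal or sink with probability $\frac12$ each if $i=m$ | goal with probability $\frac12-\Delta$, else sink (an *arm*) |
| $w_i$ | $w_{i+1}$ or $w_1$ with probability $\frac12$ each, where $w_{d+1}=y_1$ | same as action $0$ |
| $y_i$ | $y_{i+1}$, where $y_{m+1}=w_1$ | $w_1$ (a *probe*) |

There are $m(|A|-1)$ arms and equally many probes. Clearly $T\in\mathcal T_{1/4}$, $|S|=\Theta_\varphi(m)$ and $v^*_T=1/2$. On the reachable product, the MDP state determines the automaton state. The gaps of policies in $\Pi$ are $0$, $\Delta$ and $1/2$.

Travel from $w_1$ to $y_1$ takes $2^{d+1}-2$ blocks in expectation, and a round trip from $y_1$ covers its whole recurrent class. All other relevant times are $O_\varphi(m)$. Since $m\le2^d$, we get $\tau=\Theta_\varphi(2^d)$.

Let $e_k$ be the probability that $\pi_k$ enters $w_1$, and let $f_k(z)$ be the probability that it uses arm $z$. Under $T$,
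$$R(K)=\sum_{k\le K}\Big(\frac{e_k}2+\Delta\sum_{\text{arms }z}f_k(z)\Big).\tag{6}$$

**Alternatives.** Fix $\varepsilon>0$ with $p_{\min}\le\varepsilon\le1/4$. For each arm or probe $z$, define $T^z\in\mathcal T_{p_{\min}}$ by changing $T$ only at $z$. Let $D_z=\mathrm{KL}(T(z)\|T^z(z))$.

- For an arm, raise the goal probability to $\frac12+\Delta$. Then $D_z=2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$. Put $a_k=f_k(z)$.
- For a probe, divert probability $\varepsilon$ to the goal. Then $D_z=-\log(1-\varepsilon)\le2\varepsilon$, and the optimal value becomes $1$. Put $a_k=e_k$.

In both cases $a_k$ is the same function of $\pi_k$ under $T$ and $T^z$. The gap of $\pi_k$ is at least $\Delta a_k$ under $T$, and at least $\Delta(1-a_k)$ under $T^z$.

We now change measure in the manner of Lai and Robbins (1985). Let $N_K(z)$ count the samples of $z$ in $K$ episodes. By the chain rule, the divergence between the two laws of the history is $D_z\mathbb E_TN_K(z)$. The Bretagnolle–Huber inequality states that $P(B)+P'(B^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $B$ (Lattimore & Szepesvári, 2020, Thm. 14.2). With $B=\{\sum_{k\le K}a_k\ge K/2\}$ it gives
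$$\mathbb E_TR(K)+\mathbb E_{T^z}R(K)\ge\frac{\Delta K}4\exp\big(-D_z\mathbb E_TN_K(z)\big).$$
By consistency,
$$\liminf_{K\to\infty}\frac{\mathbb E_TN_K(z)}{\log K}\ge\frac1{D_z}.\tag{7}$$

**The cost of the samples.** For an arm, $\mathbb E_TN_K(z)\le\sum_{k\le K}\mathbb E_Tf_k(z)$. Each probe sample requires its own arrival at $y_1$, hence its own visit to $w_1$ followed by $d$ consecutive advances. Each visit to $w_1$ is followed by these advances with probability $2^{-d}$. If $H<\infty$, episode $k$ has at most $He_k$ visits to $w_1$ in conditional expectation. Therefore
$$\sum_{\text{probes }z}\mathbb E_TN_K(z)\le2^{-d}H\sum_{k\le K}\mathbb E_Te_k.\tag{8}$$
Combining Eqs. (6)–(8) gives
$$\liminf_{K\to\infty}\frac{\mathbb E_TR(K)}{\log K}\ge m(|A|-1)\Big(\frac1{16\Delta}+\frac{2^d}{4H\varepsilon}\Big),$$
with the second term omitted if $H=\infty$. Take $\varepsilon=p_{\min}$ if $p_{\min}>0$, and let $\varepsilon\downarrow0$ otherwise. ∎

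**Remark A.1.** The term $|S||A|/\Delta$ is also necessary for every safety formula $\varphi$ that is not finitary. Apply the construction to the non-safety formula $\neg\varphi$, delete the blocks $w_i$ and $y_i$, send all actions at the start to $x_1$, and exchange goal and sink in the outcomes of the arms. Then $\varphi$ holds exactly when the sink is reached, and the argument for arms is unchanged.

### A.8. Proof of Thm. 6.2

Suppose $\mathbb P_T(\sup_KR(K)<\infty)>\delta$. By Eq. (6), the event $B=\{\sum_ke_k<\infty\}$ has $\mathbb P_T(B)>\delta$.

Fix a probe $z$. Episode $k$ samples it with conditional probability at most $e_k$. By the conditional Borel–Cantelli lemma, almost surely on $B$ only finitely many episodes sample it. Each episode is finite, so for some integer $N$ the event $B_N=B\cap\{N_\infty(z)\le N\}$ has $\mathbb P_T(B_N)>\delta$.

Couple $T$ and $T^z$ by sharing the learner's randomness and the outcomes of all pairs other than $z$. Independently of these, the first $N$ outcomes of $z$ under $T^z$ avoid the goal with probability $(1-\varepsilon)^N$. If this happens and $B_N$ holds under $T$, the two histories coincide forever. Hence, for small enough $\varepsilon>0$,
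$$\mathbb P_{T^z}(B)\ge(1-\varepsilon)^N\,\mathbb P_T(B_N)>\delta.$$
Under $T^z$ the regret is at least $\frac12\sum_{k\le K}(1-e_k)$, which grows linearly on $B$. This contradicts the assumption on the learner. ∎
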